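\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\Lin}{\bs{\Lambda}_{(1)}}
\newcommand{\Din}{\tilde{\bs{D}}_{(1)}}
\newcommand{\Dout}{\tilde{\bs{D}}_{(2)}}
\newcommand{\win}{\tilde{\bs{w}}_{(1)}}
\newcommand{\wout}{\tilde{\bs{w}}_{(2)}}

\begin{document}
\title{On Convergence of Adaptive Methods for Over-parameterized\\ Linear Regression: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In over-parameterized linear regression, a pre-conditioner can move the weights out of the span of the data and so change the predictions on unseen points. The main theorem of Shah, Basu, Kyrillidis and Sanghavi (2020) describes this effect: the in-span component tends to the minimum norm solution, and under a decay condition the out-of-span component travels a bounded distance. Their proof solves the iteration in closed form and then rearranges sums of block matrix products.

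We prove the theorem in a few lines from a single step of the iteration, with explicit constants and no auxiliary lemma. The printed in-span claim is false without a contraction condition, which the original proof uses but the statement omits. Our proof needs only a weaker form of that condition, and this form is optimal among conditions on the contraction factors. The same step also identifies exactly which decay rates force the out-of-span component to converge.
\end{abstract}

\section{Introduction}

A model with more parameters than samples can fit its training set in many ways, so its test error depends on the fit that the optimizer selects \citep{wilson2017,gunasekar2018}. Linear regression is the basic test case. Started at the origin with a small enough step size, the non-adaptive update
\begin{equation}
\bs{w}(t+1)=\bs{w}(t)-\eta\nabla f(\bs{w}(t))
\end{equation}
stays in the span of the data and selects the minimum norm solution. An adaptive method such as AdaGrad \citep{duchi2011} inserts a time-varying pre-conditioner,
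\begin{equation}\label{eq:update}
\bs{w}(t+1)=\bs{w}(t)-\eta\bs{D}(t)\nabla f(\bs{w}(t)),
\end{equation}
and may leave the span. \citet[Theorem~1]{shah2020} describe the limit of \eqref{eq:update} for general $\bs{D}(t)$. Their theorem is the subject of this paper.

We know of no other proof of the whole theorem, but several works cover parts of it. For $\bs{D}(t)=\bs{I}$, it is classical to follow the residual and sum the step lengths; see \citet[Section~1.2]{oymak2018}. \citet{vaswani2020} compute the limit for a constant pre-conditioner, and \citet{shah2018} study the training predictions for a varying one. \citet[Theorem~1]{radha2020} combine the descent lemma with the Polyak--\L{}ojasiewicz inequality to obtain linear decay of the loss. This gives the in-span claim for pre-conditioners that do not degenerate; their bound on the distance travelled is a separate result with further assumptions. More recently, \citet{ghane2026} use Bregman identities to bound the distance travelled when the update direction is $\nabla K(\nabla f)$ for a fixed convex $K$.

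We borrow the classical idea of following the residual, and show that \textit{one step of the iteration, written in terms of the residual, gives both claims of the theorem}. The residual is multiplied by a symmetric matrix, whatever the pre-conditioner, and the out-of-span increment is linear in the residual. The iteration never has to be solved. Table~\ref{tab:compare} lists what this saves.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Task & \citet{shah2020} & This paper\\
\midrule
Describe the iterates & Closed form, then a block product lemma & One step of \eqref{eq:update}\\
In-span convergence & Convergence criterion and eigenvalue interlacing & Norm of a symmetric matrix\\
Identify the limit & Fixed-point argument & Included in the previous row\\
Out-of-span bound & Rearrange a double sum, then a $p$-series & A $p$-series\\
\bottomrule
\end{tabular}
\caption{The steps of the two proofs.}\label{tab:compare}
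\end{table}

\noindent\textbf{Key Contributions:}
The \textit{main contribution} is the proof of Theorem~\ref{thm:main}, all of which is in Appendix~\ref{app:main}. The \textit{remaining results} are not used in that proof. They show why the printed statement needs a contraction condition and how to check it. They also show that the decay condition $\alpha+\beta>1$ can be relaxed to $\max\{\alpha,1/2\}+\beta>1$ and no further.

\section{Problem Setup}

\noindent\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The relation $\bs{A}\succ0$ means that $\bs{A}$ is symmetric positive definite. Subscripts $(1)$ and $(2)$ mark in-span and out-of-span parts.

The data matrix $\bs{X}\in\mathbb{R}^{n\times d}$ has rank $R$, with $1\le R<d$, and nonzero singular values $\lambda_1\ge\dots\ge\lambda_R$. The labels and the unregularized loss are
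\[
\bs{y}=\bs{X}\bs{w}^\star+\bs{\zeta},\qquad f(\bs{w})=\tfrac12\|\bs{X}\bs{w}-\bs{y}\|^2,
\]
where the factor $\tfrac12$ matches the update formulas of \citet{shah2020}. The noise $\bs{\zeta}$ and the initialization $\bs{w}(0)$ are arbitrary, and $\bs{D}(t)$ may depend on the trajectory in any way. The printed hypothesis of their theorem is
\begin{equation}\label{eq:step}
\bs{D}(t)\succ0\quad\text{and}\quad 0<\eta<\frac{2}{\lambda_{\max}(\bs{D}(t))\,\lambda_1^2}\qquad\text{for all }t\ge0.
\end{equation}

\subsection{Behavior on Unseen Data}

Training predictions depend only on the part of $\bs{w}$ in the row space of $\bs{X}$. Predictions on unseen data also depend on the orthogonal part, so we need the limits of both.

\subsubsection{Spectral Representation}

Let $\bs{X}=\bs{U}\bs{\Lambda}\bs{V}^\top$ be a full singular value decomposition, with $\bs{\Lambda}\in\mathbb{R}^{n\times d}$. Table~\ref{tab:notation} collects the rotated quantities. The vector $\hat{\bs{w}}$ consists of the in-span coordinates of the minimum norm least squares solution.

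\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|}
\hline
Rotated vectors & $\tilde{\bs{w}}(t)=\bs{V}^\top\bs{w}(t)$,\quad $\tilde{\bs{w}}^\star=\bs{V}^\top\bs{w}^\star$,\quad $\tilde{\bs{\zeta}}=\bs{U}^\top\bs{\zeta}$\\ \hline
Parts of a vector $\bs{v}$ & $\bs{v}_{(1)}$: first $R$ entries;\quad $\bs{v}_{(2)}$: the other entries\\ \hline
Rotated pre-conditioner & $\tilde{\bs{D}}(t)=\bs{V}^\top\bs{D}(t)\bs{V}$\\ \hline
Its blocks & $\Din(t)$: upper left, $R\times R$;\quad $\Dout(t)$: lower left, $(d-R)\times R$\\ \hline
Nonzero singular values & $\Lin=\operatorname{diag}(\lambda_1,\dots,\lambda_R)$\\ \hline
In-span target and error & $\hat{\bs{w}}=\tilde{\bs{w}}^\star_{(1)}+\Lin^{-1}\tilde{\bs{\zeta}}_{(1)}$,\quad $e(t)=\|\win(t)-\hat{\bs{w}}\|$\\ \hline
Contraction factor & $\rho(t)$: spectral radius of $\bs{I}-\eta\Din(t)\Lin^2$\\ \hline
\end{tabular}
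\caption{Quantities in the singular bases.}\label{tab:notation}
\end{table}

\subsubsection{Limits of the Iterates}

We first recall the decay condition of \citet{shah2020}, naming its constants.\footnote{Their definition writes $|\lambda_{\max}(\Dout(t))|$ for the size of this rectangular block, and their proof uses that quantity as the spectral norm. We measure the in-span error from $\hat{\bs{w}}$, as their proof and their remark on the theorem do. The case that they call $\alpha=\infty$ is $a=0$.}

\begin{definition}\label{def:ab}
Let $\alpha,\beta\ge0$. The method \eqref{eq:update} is $(\alpha,\beta)$-converging on data if there are constants $a,b\ge0$ with
\[
\|\Dout(t)\|\le a\,(t+1)^{-\alpha}\quad\text{and}\quad e(t)\le b\,(t+1)^{-\beta}\qquad\text{for all }t\ge0.
\]
\end{definition}

\begin{theorem}[Theorem 1 of Shah et al., in explicit form]\label{thm:main}
Assume \eqref{eq:step}.
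\begin{enumerate}
\item[(i)] Every $\rho(t)$ is less than $1$, and $e(T)\le\frac{\lambda_1}{\lambda_R}\,e(0)\prod_{t<T}\rho(t)$ for all $T$. Hence, if $\sup_t\rho(t)<1$, or merely $\prod_{t\ge0}\rho(t)=0$, the in-span component converges to
\[
\win(\infty)=\tilde{\bs{w}}^\star_{(1)}+\Lin^{-1}\tilde{\bs{\zeta}}_{(1)}.
\]
\item[(ii)] If the method is $(\alpha,\beta)$-converging on data and $\alpha+\beta>1$, the out-of-span component converges, and
\begin{equation}\label{eq:drift}
\|\wout(\infty)-\wout(0)\|\le\eta\lambda_1^2\,a\left(e(0)+\frac{b}{\alpha+\beta-1}\right).
\end{equation}
\end{enumerate}
When both convergence statements apply, $\bs{w}(\infty)$ is a stationary point of $f$.
\end{theorem}

Since $e(0)\le b$, the right side of \eqref{eq:drift} is at most $C/(\alpha+\beta-1)$, where $C=\eta\lambda_1^2ab(\alpha+\beta)$. This gives the original bound
\[
\|\wout(\infty)-\wout(0)\|=\mathcal{O}\left(\|\win(0)\|+\frac{1}{\alpha+\beta-1}\right),
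\]
with a constant that stays bounded as $\alpha+\beta\downarrow1$ for fixed $a$ and $b$.

\medskip
\noindent\textbf{Remark on Theorem~\ref{thm:main}:}
The printed theorem asserts the limit in (i) under \eqref{eq:step} alone. Example~1 below shows that this is false. The original proof uses $\sup_t\rho(t)<1$, which it attributes to the choice of $\eta$ \citep[Appendices A.1 and A.3]{shah2020}, whereas \eqref{eq:step} gives only $\rho(t)<1$ for each $t$. Thus Theorem~\ref{thm:main} assumes nothing that the original proof does not use. Example~1 also shows that no condition on the sequence $\rho(t)$ weaker than $\prod_t\rho(t)=0$ suffices.

The condition can be checked from the pre-conditioners.

\begin{proposition}\label{prop:check}
Assume \eqref{eq:step}, $\eta\lambda_1^2\sup_t\lambda_{\max}(\bs{D}(t))<2$ and $\sum_t\lambda_{\min}(\bs{D}(t))=\infty$. Then $\prod_t\rho(t)=0$. If also $\inf_t\lambda_{\min}(\bs{D}(t))>0$, then $\sup_t\rho(t)<1$.
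\end{proposition}

\noindent\textbf{Remark on Dynamics:}
Positive definiteness ties the two components together: every out-of-span move comes with a decrease of the loss. So if the in-span error decays fast enough, no assumption on $\Dout(t)$ is needed.

\begin{proposition}\label{prop:noalpha}
Assume \eqref{eq:step}. In each of the following cases, $\wout(t)$ converges and obeys the stated bound.
\begin{enumerate}
\item[(a)] If $\bar\rho=\sup_t\rho(t)<1$, then $\|\wout(\infty)-\wout(0)\|\le e(0)/(1-\bar\rho)$.
\item[(b)] If $e(t)\le b(t+1)^{-\beta}$ for all $t$, with $\beta>1/2$, then $\|\wout(\infty)-\wout(0)\|\le b/(1-2^{1/2-\beta})$.
\end{enumerate}
\end{proposition}

Part (a) is of the same kind as the distance bounds of \citet{oymak2018}, \citet{radha2020} and \citet{ghane2026}. Part (b) does not require linear convergence.

\section{Examples}

The first three examples test the sharpness of the statements. Each has $\bs{X}=(1\ \ 0)$, $\bs{\zeta}=0$, $\eta=1$ and $\bs{V}=\bs{I}$. The coordinates $w_1$ and $w_2$ are then the in-span and out-of-span components, and $\nabla f(\bs{w})=(w_1-y,0)^\top$.

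\paragraph{Example 1: The contraction condition.}
Take $y=0$, $w_1(0)=1$ and any numbers $\rho_t\in[0,1)$. Both $\bs{D}(t)=(1-\rho_t)\bs{I}$ and $\bs{D}(t)=(1+\rho_t)\bs{I}$ are bounded, satisfy \eqref{eq:step} and have $\rho(t)=\rho_t$. In both cases $e(T)=\prod_{t<T}\rho_t$, so the target is reached if and only if $\prod_t\rho_t=0$. For $\rho_t=1-(t+2)^{-2}$ the product is $1/2$. The first method then stalls at $w_1=1/2$, and the second oscillates without converging.

\paragraph{Example 2: The constant.}
Take $y=1$, $\bs{w}(0)=\bs{0}$, $\bs{D}(0)=\left(\begin{smallmatrix}1&1/2\\1/2&1\end{smallmatrix}\right)$ and $\bs{D}(t)=\bs{I}$ for $t\ge1$. Then $\bs{w}(t)=(1,1/2)^\top$ for $t\ge1$, and Definition~\ref{def:ab} holds with $a=1/2$ and $b=1$ for all $\alpha,\beta$. The left side of \eqref{eq:drift} is $1/2$, and the right side tends to $1/2$ as $\alpha+\beta\to\infty$. Since $\win(0)=0$, this also shows that the constant in the $\mathcal{O}(\cdot)$ form must be allowed to grow linearly in $\alpha+\beta$, as $C$ does.

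\paragraph{Example 3: The decay rates.}
Suppose that $\max\{\alpha,1/2\}+\beta\le1$. Take $y=0$ and set
\[
u_t=\frac{(t+3)^{-\beta}}{\log(t+3)},\qquad q_t=1-\frac{u_{t+1}}{u_t},\qquad h_t=c\,(t+3)^{\beta-1},\qquad
\bs{D}(t)=\begin{pmatrix}q_t&h_t\\h_t&1\end{pmatrix}.
\]
Here $0<q_t<1$. Also $q_t\sim\beta/t$ if $0<\beta\le1/2$, and $q_t\sim1/(t\log t)$ if $\beta=0$. In both cases $(t+3)^{2\beta-2}/q_t$ is bounded, so a small $c>0$ gives $h_t^2<q_t$ for all $t$. Then $\bs{D}(t)$ is positive definite with trace less than $2$, and \eqref{eq:step} holds.

Starting from $\bs{w}(0)=(u_0,0)^\top$, we obtain
\[
w_1(T)=u_T\to0,\qquad w_2(T)=-\sum_{t<T}\frac{c}{(t+3)\log(t+3)}\to-\infty.
\]
The method is $(\alpha,\beta)$-converging because $\alpha\le1-\beta$. Together with Theorem~\ref{thm:main}(ii) and Proposition~\ref{prop:noalpha}(b), this shows that \textit{under \eqref{eq:step}, the rates $(\alpha,\beta)$ guarantee out-of-span convergence exactly when $\max\{\alpha,1/2\}+\beta>1$}.

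\paragraph{Example 4: Diagonal AdaGrad.}
For general $\bs{X}$ and $\varepsilon>0$, let $\bs{D}(t)$ be diagonal with entries $\big(\varepsilon+\sum_{j\le t}(\partial_if(\bs{w}(j)))^2\big)^{-1/2}$, and assume \eqref{eq:step}. The supremum of $\lambda_{\max}(\bs{D}(t))$ is attained at $t=0$. Theorem~\ref{thm:main}(i) shows that $e(t)$ is bounded, so $\|\nabla f(\bs{w}(t))\|\le\lambda_1^2e(t)\le G$ for some $G$. Hence $\lambda_{\min}(\bs{D}(t))\ge(\varepsilon+(t+1)G^2)^{-1/2}$, and Proposition~\ref{prop:check} applies. For this method the in-span claim holds as printed.

\section{Conclusions}

Both parts of the theorem of \citet{shah2020} follow from one step of the update, written in terms of the residual. The in-span error is controlled by a product of scalars, and the out-of-span displacement by a scalar series. The product supplies the condition missing from the printed statement. The series supplies explicit constants for the distance that an adaptive method travels out of the span of the data.

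\appendix
\section{Supplementary material}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $\bs{r}(t)=\Lin(\win(t)-\hat{\bs{w}})$ and $\bs{M}(t)=\eta\Lin\Din(t)\Lin$. The rotated gradient
\[
\bs{V}^\top\nabla f(\bs{w}(t))=\bs{\Lambda}^\top\big(\bs{\Lambda}\tilde{\bs{w}}(t)-\bs{\Lambda}\tilde{\bs{w}}^\star-\tilde{\bs{\zeta}}\big)
\]
has in-span part $\Lin\bs{r}(t)$ and out-of-span part $\bs{0}$. So the two parts of \eqref{eq:update}, the first multiplied by $\Lin$, read
\begin{equation}\label{eq:onestep}
\bs{r}(t+1)=(\bs{I}-\bs{M}(t))\,\bs{r}(t),\qquad
\wout(t+1)-\wout(t)=-\eta\Dout(t)\Lin\bs{r}(t).
\end{equation}

\paragraph{In-span Component:}
By \eqref{eq:step}, $0\prec\bs{M}(t)\preceq\eta\lambda_{\max}(\bs{D}(t))\Lin^2\prec2\bs{I}$. Thus $\bs{I}-\bs{M}(t)$ is symmetric with eigenvalues in $(-1,1)$. It equals $\Lin(\bs{I}-\eta\Din(t)\Lin^2)\Lin^{-1}$, so $\|\bs{I}-\bs{M}(t)\|=\rho(t)<1$. The first identity in \eqref{eq:onestep} now gives (i):
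\[
\lambda_R\,e(T)\le\|\bs{r}(T)\|\le\|\bs{r}(0)\|\prod_{t<T}\rho(t)\le\lambda_1e(0)\prod_{t<T}\rho(t).
\]

\paragraph{Out-of-span Component:}
By the second identity and Definition~\ref{def:ab},
\[
\sum_{t\ge0}\|\wout(t+1)-\wout(t)\|
\le\eta\lambda_1^2\sum_{t\ge0}\|\Dout(t)\|\,e(t)
\le\eta\lambda_1^2a\Big(e(0)+b\sum_{t\ge1}(t+1)^{-\alpha-\beta}\Big).
\]
The last sum is at most $\int_1^\infty s^{-\alpha-\beta}\,ds=1/(\alpha+\beta-1)$. Hence $\wout(t)$ converges and satisfies \eqref{eq:drift}, which is (ii). If also $e(t)\to0$, then $\Lin\bs{r}(t)\to\bs{0}$, so the gradient vanishes at $\bs{w}(\infty)$. \qed

\subsection{Proof of Proposition~\ref{prop:check}}

Let $\delta=2-\eta\lambda_1^2\sup_t\lambda_{\max}(\bs{D}(t))>0$ and $m_t=\eta\lambda_R^2\lambda_{\min}(\bs{D}(t))$. The eigenvalues of $\bs{M}(t)$ lie in $[m_t,2-\delta]$, so $1-\rho(t)\ge\min\{m_t,\delta\}$. This proves the second claim. If $\sum_tm_t=\infty$, then $\sum_t\min\{m_t,\delta\}=\infty$, and the first claim follows from $\rho(t)\le\exp(-(1-\rho(t)))$. \qed

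\subsection{Proof of Proposition~\ref{prop:noalpha}}

Let $\bs{\Delta}(t)=\wout(t+1)-\wout(t)$ and $\bs{S}=\operatorname{diag}(\Lin,\lambda_1\bs{I}_{d-R})$. The identities \eqref{eq:onestep} combine into
\[
\begin{pmatrix}\bs{r}(t+1)\\ \lambda_1\bs{\Delta}(t)\end{pmatrix}
=\big(\bs{I}-\eta\bs{S}\tilde{\bs{D}}(t)\bs{S}\big)\begin{pmatrix}\bs{r}(t)\\ \bs{0}\end{pmatrix}.
\]
By \eqref{eq:step}, $0\prec\eta\bs{S}\tilde{\bs{D}}(t)\bs{S}\prec2\bs{I}$. The matrix on the right therefore has norm less than $1$, and
\begin{equation}\label{eq:energy}
\lambda_1^2\|\bs{\Delta}(t)\|^2\le\|\bs{r}(t)\|^2-\|\bs{r}(t+1)\|^2.
\end{equation}

In case (a), this gives $\|\bs{\Delta}(t)\|\le\|\bs{r}(t)\|/\lambda_1\le\bar\rho^{\,t}e(0)$. Summing over $t$ proves the claim.

In case (b), we use the standard dyadic splitting. For $N\ge1$, the Cauchy--Schwarz inequality and telescoping in \eqref{eq:energy} give
\[
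\sum_{t=N-1}^{2N-2}\|\bs{\Delta}(t)\|\le\frac{\sqrt{N}\,\|\bs{r}(N-1)\|}{\lambda_1}\le\sqrt{N}\,e(N-1)\le b\,N^{1/2-\beta}.
\]
Summing over $N=1,2,4,\dots$ yields $\sum_{t\ge0}\|\bs{\Delta}(t)\|\le b/(1-2^{1/2-\beta})$. \qed

\end{document}
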